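# A Last-Exit Proof of Goal Achievability Under Action-Dependent State Space Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract—** Asadi and Huber showed that a goal formed from the terminal sets of options remains achievable after the state space is reduced to a δ-stable partition, provided that it can be reached by transitions of weight greater than δ. Their proof builds a policy by induction on path length and tracks which blocks have already received an option. This paper replaces that construction with one rule: list the given paths in any order, and give each block the option used on its last visit. One inequality and the finiteness of the list then prove the theorem. The policy is deterministic, serves all the starting states at once, and works in both the reduced and the original process.

**Index Terms—** Markov Decision Process, Options, State Aggregation, Reachability.

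## I. INTRODUCTION

An agent that merges states into blocks has a smaller problem to learn, but it must act in the same way throughout each block. This restriction can destroy a solution. A successful policy may use different options in two states of one block, and keeping the wrong one can send the agent around a cycle forever.

The hierarchical method of Asadi and Huber [1] rests on a guarantee that a successful choice exists. This guarantee, Theorem 4 of [1], is what we take as the main theorem of that report, since its learning and refinement procedures both appeal to it. The other theorems there concern sampling, or give a value bound without proof, and are not treated here.

The proof below resolves all conflicts between options by letting later choices overwrite earlier ones. It uses no earlier result. Section II fixes notation, Section III describes earlier work, Section IV states the results, and Section V shows their limits. The proofs are in the appendix.

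## II. MARKOV DECISION PROCESSES WITH OPTIONS

Let $M$ be a Markov decision process (MDP) with a finite state set $S$ and a discount factor $0<\gamma\le1$. Each state $s$ has a nonempty set $O_s$ of options [3], which may include primitive actions. The *terminal set* of an option consists of the states where its termination probability is one. The transition weights are

$$F(t|s,o)=\sum_{k\ge1}\gamma^k\Pr(o\text{, started in }s\text{, ends in }t\text{ after exactly }k\text{ time steps}).$$

For $X\subseteq S$, write $F(X|s,o)=\sum_{t\in X}F(t|s,o)$. The probability that $o$ ends in $X$ is at least $F(X|s,o)$.

Fix a goal $G\subseteq S$. A *step* is a triple $(s,o,t)$ with $s\notin G$, $o\in O_s$ and $F(t|s,o)>0$. A *path to $G$* is a finite sequence of steps, each starting where the previous one ends, that finishes in $G$. States of $G$ have the empty path. A path is *under* a policy $\pi$ if $\pi$ selects the option of each step with positive probability in the state where that step starts.

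As in the proof in [1], a policy *achieves* $G$ from a state if there is a path to $G$ from that state under the policy. Equivalently, the policy reaches $G$ with positive probability.

## III. RELATED WORK

### A. Approximate Partitions

Dean, Givan and Leach [4] introduced approximately homogeneous partitions and described the reduced process by intervals of transition probabilities. Asadi and Huber extended these partitions to options in [2], which already contains a solvability theorem, and developed the method further in [1]. Spork et al. [5] compare several forms of approximate bisimulation and discuss bounds on reachability probabilities in Markov chains, where no options have to be chosen.

### B. Constructing a Successful Policy

The closest argument is the one in the appendix of [1]. It first treats paths of length one and then extends a partial policy to longer paths. Each extension distinguishes blocks already assigned through shorter paths from new blocks. The stability estimate in Inequality 3 below comes from that proof.

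The standard way to organize such an argument is to compute distances to the goal and choose actions that can decrease them; see, e.g., [6, Ch. 10]. The present proof needs neither partial policies nor distances. Theorem 2(b) shows that the distance construction corresponds to one particular list of paths, whereas any list proves the theorem.

### C. Last Exits

The last exits of a finite walk form a tree directed toward its endpoint. This classical observation appears in the work of van Aardenne-Ehrenfest and de Bruijn on Euler circuits [7] and in the study of random spanning trees [8]. The contribution here is to apply it to the blocks visited by a list of paths. We are not aware of an earlier proof of the Asadi–Huber theorem by this route.

## IV. POLICY CONSTRUCTION ON THE PARTITION SPACE

This section describes the partitions and the path hypothesis, and then states the results.

### A. Stable Partitions

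Let $P$ be a partition of $S$, and let $[s]$ denote the block containing $s$.

**Definition 1** For $\delta\ge0$, the partition $P$ is *δ-stable* if states in the same block have the same options and

$$|F(C|x,o)-F(C|s,o)|\le\delta \tag{1}$$

whenever $[x]=[s]$, $o\in O_s$ and $C\in P$.

The procedure of [1] separates the terminal states of each option from its other states, and then refines the partition until it is δ-stable. Every terminal set is therefore a union of blocks, and so is every conjunction (intersection) of terminal sets. This is the only property of the goal that we need.

**Definition 2** A *reduced MDP* $M_P$ has the blocks as its states, inherits their options, and has transition weights satisfying

$$\min_{x\in B}F(C|x,o)\le F_P(C|B,o)\le\max_{x\in B}F(C|x,o). \tag{2}$$

These are the intervals of [4]. They allow any choice of representative states and any weighted average within blocks. A policy $\pi_P$ on blocks can also be executed in $M$, by selecting $\pi_P([x])$ in state $x$.

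**Definition 3** A *δ-path* is a path to $G$ in which every step $(s,o,t)$ satisfies $F([t]\,|s,o)>\delta$.

In particular, a path with $F(t|s,o)>\delta$ at every step is a δ-path.

The hypothesis of Theorem 4 in [1] is that every state with a path to $G$ has a δ-path. The printed statement writes the threshold as $F(G|s_i,\pi_P(s_i))>\delta$, which refers to the policy still to be constructed. Definition 3 is the condition that its proof uses, in the base case and in the last line of the induction. Requiring a single option to reach the goal block with weight above δ is the special case of paths of length one.

### B. The Last-Exit Policy

**Theorem 1** Let $P$ be δ-stable, let $G$ be a union of blocks, and let every state of a set $W\subseteq S$ have a δ-path. Then one deterministic policy $\pi_P$ achieves $G$ from every block that meets $W$, in every reduced MDP $M_P$. Executed in $M$, the same policy achieves $G$ from every state of those blocks.

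**Proof:** Given in the appendix.

Theorem 4 of [1] is the case in which $G$ is a conjunction of terminal sets and $W$ is the set of states with a path to $G$. The paths may be taken under the given policy $\pi$, deterministic or stochastic, although they need not come from a single policy.

The policy is obtained in one pass through the paths. At each step $(s,o,t)$, set $\pi_P([s])\leftarrow o$, overwriting any earlier entry.

*1) Example:* Take blocks $A=\{a_1,a_2\}$, $B=\{b\}$ and $G=\{g\}$, with two deterministic actions. Action $u$ sends both states of $A$ to $b$, and sends $b$ to $a_2$. Action $v$ sends both states of $A$ to $g$, and fixes $b$. The partition is 0-stable, and

$$a_1\xrightarrow{u}b\xrightarrow{u}a_2\xrightarrow{v}g$$

is a path to the goal. Keeping the first action used in each block makes the agent alternate between $A$ and $B$ forever. Keeping the last gives $\pi_P(B)=u$ and $\pi_P(A)=v$, which reaches $g$ from every state.

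### C. Further Guarantees

The next result is not needed for Theorem 1. It records what else the same rule provides.

**Theorem 2** In the setting of Theorem 1, suppose that $W\not\subseteq G$.

(a) Let $m$ be the number of blocks outside $G$, and let $\eta>0$ be the least value of $F([t]\,|s,o)-\delta$ over the listed steps. From each state of $W$, the policy reaches $G$ within $m$ options with probability at least $\eta^m$. If $W=S$ and all options terminate almost surely, it reaches $G$ almost surely.

(b) Let $W$ contain all states that have a δ-path, and list a shortest δ-path for each, in order of nonincreasing length. From a state with a δ-path of length $n$, the policy then reaches $G$ within $n$ options with positive probability.

(c) Suppose that $F_P(C|B,o)=\sum_{x\in B}w(x)F(C|x,o)$, with positive weights summing to one in each block. Then the conclusion of Theorem 1 for this $M_P$ holds with arbitrary paths to $G$ in place of δ-paths.

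**Proof:** Given in the appendix.

For positively averaged models, part (c) gives the theorem of [1] however its threshold condition is read, because the threshold can be dropped.

## V. LIMITS OF THE GUARANTEE

Two examples show that the most natural strengthenings of Theorem 1 fail. Both have $0<\delta<\gamma$, a block $\{x,y\}$, an absorbing goal block $\{g\}$, and one-step actions $u$ and $v$. To make $\{g\}$ a terminal set, one may add an idle option with termination probability 1 at $g$ and $1/2$ elsewhere. This affects neither example.

### A. The Threshold Must Be Strict

Let $u$ move $x$ to $g$ with probability $\delta/\gamma$, and let $v$ move $y$ to $g$ with the same probability. In every other case the state is unchanged. The partition is δ-stable, and both $x$ and $y$ have a step to $g$ of weight exactly δ. However, every deterministic policy on blocks leaves at least one of them stuck in $M$. Thus "$>$" cannot be replaced by "$\ge$" in Definition 3.

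### B. Success Need Not Be Certain

Now include an absorbing trap $z$ in its own block. Let $u$ move $x$ to $g$ with certainty, and move $y$ to $z$ with probability $\delta/\gamma$ and to $g$ otherwise. Define $v$ by exchanging the roles of $x$ and $y$.

The partition is δ-stable, and the policy $\pi(x)=u$, $\pi(y)=v$ reaches $g$ with certainty along δ-paths. A policy on blocks that uses $u$ risks the trap from $y$, and one that uses $v$ risks it from $x$. Almost-sure success therefore requires an additional assumption, such as the one in Theorem 2(a).

## VI. CONCLUSION

The achievability theorem of Asadi and Huber follows from two facts. A transition of weight above δ is possible from every state of its starting block, and last exits lead forward through a finite list. Assigning options by last exits removes the induction on path length, its separate base case, and the distinction between assigned and unassigned blocks. The policy can be read directly from the given paths.

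## APPENDIX

**Theorem 1** Let $P$ be δ-stable, let $G$ be a union of blocks, and let every state of a set $W\subseteq S$ have a δ-path. Then one deterministic policy $\pi_P$ achieves $G$ from every block that meets $W$, in every reduced MDP $M_P$. Executed in $M$, the same policy achieves $G$ from every state of those blocks.

**Proof:** Take a δ-path from each state of $W\setminus G$, and write their steps in one list, path after path. For each block $B$ in which a listed step starts, call the last such step $(s,o,t)$ its *last exit*, and set

$$\pi_P(B)=o,\qquad B^+=[t].$$

This covers every block that meets $W\setminus G$. Define $\pi_P$ arbitrarily elsewhere. By Inequality 1,

$$F(B^+|x,\pi_P(B))\ \ge\ F([t]\,|s,o)-\delta\ >\ 0\qquad\text{for every }x\in B. \tag{3}$$

So the move from $B$ to $B^+$ is possible in $M$ from every state of $B$, and by Inequality 2 it is possible in $M_P$.

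If $t\in G$, then $B^+\subseteq G$. Otherwise $t$ starts the next listed step, so the last exit of $B^+$ comes later than that of $B$. Since the list is finite, the sequence $B,B^+,B^{++},\ldots$ arrives in $G$. □

**Theorem 2** (restated briefly) The last-exit policy (a) succeeds within $m$ options with probability at least $\eta^m$, and almost surely if $W=S$ and options terminate almost surely; (b) needs no more options than a shortest δ-path, with positive probability, when shortest δ-paths from all states that have one are listed longest first; and (c) needs no threshold in a positively averaged reduced MDP.

**Proof:** (a) The last exits along $B,B^+,\ldots$ occur strictly later each time, so no block repeats and the sequence has at most $m$ moves. By Inequality 3, each move has probability at least $\eta$, whichever state of the current block the agent occupies. Since $\eta\le1$, this gives the bound $\eta^m$. If $W=S$ and options terminate almost surely, the bound applies again after every $m$ options. The probability of avoiding $G$ for $jm$ options is then at most $(1-\eta^m)^j$, which tends to zero.

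(b) Let $d(B)$ be the least length of a δ-path starting in $B$, and suppose that $d(B)>0$. A listed path of that length starts in $B$, and later paths are no longer. The last exit $(s,o,t)$ of $B$ therefore lies on a path of length at most $d(B)$. The part of that path after this step is a shorter δ-path from $t$, so $d(B^+)<d(B)$. Hence the sequence from $B$ arrives in $G$ within $d(B)$ moves.

(c) List arbitrary paths to $G$, and replace Inequality 3 by

$$F_P(B^+|B,o)\ge w(s)F(t|s,o)>0.$$

The last paragraph of the proof of Theorem 1 applies unchanged. □
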